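# Minimax Exponents for Edge Inference in Networks of High-Dimensional Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for one connection in a high-dimensional Hawkes network are known to reach the parametric rate when the network is very sparse. This paper determines how far such results extend. Consider a discrete-time linear Hawkes process with $p$ units, in-degree at most $\rho$ and a known kernel, observed for time $T$. Put $\Delta=e+\min\{\rho\log p/\sqrt T,\sqrt{\log p}\}$. Sparse regression suggests that the smallest detectable edge has size $\Delta/\sqrt T$. We show that this is correct for the exponential kernel and false in general. For primitive rational kernels the minimax rate is $\Delta^{\theta+o(1)}/\sqrt T$, where $\theta$ is a harmonic measure evaluated at complex zeros of the kernel's generating function. Every $\theta\in[0,1]$ occurs, and the kernel $te^{-t}$ has $0<\theta<1$. Zeros on the unit circle give rates such as $(\log\Delta)^{3/2}/\sqrt T$, which we determine up to constants. The key step reduces the statistical problem, for a general kernel, to an extremal problem for power series in two variables.

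## 1 Introduction

Simultaneous recordings of many event streams are now routine in neuroscience, finance and the study of social media. A basic question about such data is whether one stream acts directly on another, or whether their association passes through the rest of the network.

The model of Hawkes (1971) makes this a question about one coefficient. When the number of units is large, the coefficients can be estimated by $\ell_1$-regularization (Hansen et al., 2015; Chen et al., 2017). Wang, Kolar and Shojaie (2020), referred to below as WKS, developed tests and confidence regions. Their de-correlated score test operates at the scale $T^{-1/2}$ under the condition $s^2\rho^2\log p=o(T^{1/5})$, where $s$ is the sparsity of a de-correlation vector. Related procedures exist for vector auto-regressions (Zheng and Raskutti, 2019; Krampe et al., 2023; Dettaa and Wang, 2024) and for global parameters of Hawkes networks (Fuchs-Kreiss et al., 2025). These papers give sufficient conditions for parametric rates. The lower bound of Linkerhägner et al. (2026) concerns recovery of the entire graph.

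Sharp limits for one coefficient are known for independent data. With $T$ samples, the minimax rate in sparse regression and in Gaussian graphical models is $T^{-1/2}+\rho\log p/T$ (Ren et al., 2015; Cai and Guo, 2017). The second term can be avoided if the design covariance is known or has a sparse inverse (Javanmard and Montanari, 2018; Bradic et al., 2022). Neither property need hold in a Hawkes network. There, however, the design is generated by the same kernel as the response, and this restricts the forms that confounding can take.

In this paper, we quantify that restriction, with no condition on $s$. In the class we consider, and for $p\to\infty$, the rate $T^{-1/2}$ is attainable exactly when $\rho\log p=O(\sqrt T)$, whatever the kernel. Our main results concern what happens past this boundary, where the rate depends on the kernel:

| Kernel $\kappa(l)$, up to normalization | $\sqrt T\times$ minimax rate |
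|---|---|
| $e^{-l}$ | $\Delta$ |
| $le^{-l}$ | $\Delta^{\theta+o(1)}$ with $0<\theta<1$ |
| $(1,1,1,0,0,\dots)$ | $(\log\Delta)^{3/2}$ |
| $(1,\sqrt2,1,0,0,\dots)$ | $(\log\Delta)^{7/2}$ |

To our knowledge, rates like the last three have not appeared before in inference for a coefficient of a sparse model.

The proofs face two difficulties: (i) showing that every bias of an analytic form, with suitably bounded coefficients, can be produced by a sparse network and go unnoticed although all units are observed; and (ii) constructing an estimator whose bias has exactly that form. For (i), we attach many weakly coupled paths to the two units of interest and hide them among decoys. We then control the resulting non-Gaussian likelihood by a linear response estimate. For (ii), we remove the first-order terms from a residual cross-spectrum.

Several ideas are borrowed. That latent inputs can imitate excitation at the level of spectra goes back to Hawkes (1971); see Jung and Lee (2026) for multivariate constructions. Hiding weak coefficients at random locations is standard in the regression lower bounds above. The use of a modulus of continuity and its dual follows Donoho (1994). Polyanskiy et al. (2017) evaluated such a modulus by complex analysis in population recovery.

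## 2 The Linear Hawkes Process

We work in discrete time, as do the test statistics and Appendix C of WKS. Given the past, the variables $Y_1(t),\dots,Y_p(t)\in\{0,1\}$ are independent with means
$$
\lambda_i(t)=\mu_i+\sum_{j=1}^p\beta_{ij}x_j(t),\qquad x_j(t)=\sum_{l\ge1}\kappa(l)Y_j(t-l).
\tag{1}
$$
The process is stationary and is observed for $t=1,\dots,T$. The kernel is known and normalized by $\sum_l\kappa(l)=1$. Write $\Theta=(\beta_{ij})$ and $\epsilon(t)=Y(t)-\lambda(t)$. The noise $\epsilon$ is white, with diagonal covariance $D=\operatorname{diag}(d_1,\dots,d_p)$.

Define
$$
z(\zeta)=\sum_{l\ge1}\kappa(l)\zeta^l,\qquad w(\zeta)=z(1/\zeta),\qquad \Phi=(z,w).
$$
On the unit circle $\mathbb T$ we have $w=\bar z$ and $|z|\le1$. For a function $f$ on $\mathbb T$, let $[f]_l$ be its Fourier coefficients. Put $\|f\|_2^2=\sum_l|[f]_l|^2$ and $\langle g,f\rangle=\sum_lg_l[f]_l$.

The edge $2\to1$ contributes a multiple of $z$ to the cross-spectrum of units 1 and 2. A common ancestor at distances $a$ and $b$ contributes a multiple of $z^aw^b$. For a real power series $F=\sum_{a,b\ge0}F_{ab}z^aw^b$ and $0<\gamma<1$, we therefore put $\|F\|_\gamma=\sup_{a,b}\gamma^{-a-b}|F_{ab}|$ and
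$$
\Psi_\gamma(\Delta)=\sup\big\{F_{10}:\ F_{00}=0,\ \|F\circ\Phi\|_2\le1,\ \|F\|_\gamma\le\Delta\big\}.
\tag{2}
$$
This is the largest direct effect, in units of the noise level, that indirect effects of size $\Delta$ can cancel. For $\Delta\ge1$ we have $\gamma\le\Psi_\gamma(\Delta)\le\Delta$. Complex coefficients may be used in lower bounds for $\Psi_\gamma$, since replacing them by their real parts increases neither norm.

## 3 Testing

We test $H_0:\beta_{12}=0$. Let $\gamma<1$ bound the absolute row and column sums of $\Theta$, and fix $\gamma_+\in(\gamma,1)$. Put
$$
\Delta=e+\min\Big\{\frac{\rho\log p}{\sqrt T},\sqrt{\log p}\Big\},\qquad \eta=\sqrt{\frac{\log(pT)}T},\qquad N=\lfloor T/2\rfloor .
$$
Let $Y^\circ(t)=Y(t)\mathbf 1\{t\ge1\}$, and define $x^\circ$ from $Y^\circ$ as in (1).

**Step 1:** Calculate $\widehat\Theta$ and $\widehat D$. For each $i$, minimize
$$
\max_Z\Big|\frac1N\sum_{t=1}^N\big(Y_i(t)-\mu-\beta^\top x^\circ(t)\big)Z(t)\Big|
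\tag{3}
$$
over $\mu\in[0,1]$ and $\|\beta\|_1\le1$. Here $Z(t)$ ranges over the constant 1 and all $Y_j^\circ(t-l)$ with $j\le p$ and $1\le l\le N$. This is a variant of the Dantzig selector (Candès and Tao, 2007). Let $\widehat d_i$ be the mean squared residual of the fit. Obtain $\widehat\Theta$ by soft-thresholding the fitted coefficients at $C_0\eta$, for a large constant $C_0$.

**Step 2:** Calculate residual covariances. For $N<t\le2N$, let $\widehat\epsilon(t)$ be $Y(t)-\widehat\Theta x^\circ(t)$ minus its average over these times. Put $\widehat\epsilon(t)=0$ at other times, and set
$$
\widehat\Gamma(l)=\frac1N\sum_t\widehat\epsilon(t)\widehat\epsilon(t-l)^\top,\qquad \widehat B=\widehat\Gamma(1)/\kappa(1).
$$
Thus $\widehat B$ uses fitted innovations as instruments, as in Dettaa and Wang (2024).

**Step 3:** Remove the first-order terms from the cross-spectrum. With $M_a=\widehat D^{-1}\widehat\Theta^{a-1}\widehat D$, let
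$$
\widehat f=\sum_l\widehat\Gamma_{12}(l)\zeta^l-\sum_{a\ge1}\big\{(\widehat BM_a)_{12}z^a+(\widehat BM_a)_{21}w^a\big\}.
\tag{4}
$$

**Step 4:** Estimate the remaining bias. Write $\Psi=\Psi_{\gamma_+}(\Delta)$. By (2), every $F$ with $F_{00}=0$ satisfies $|F_{10}|\le\Psi(\|F\circ\Phi\|_2+\|F\|_{\gamma_+}/\Delta)$. The Hahn–Banach theorem gives a deterministic real sequence $g$ such that, for all these $F$,
$$
\|g\|_2\le\Psi,\qquad |F_{10}-\langle g,F\circ\Phi\rangle|\le\Psi\|F\|_{\gamma_+}/\Delta .
\tag{5}
$$
Our estimator is
$$
\widehat b=\widehat\beta_{12}+\big(\widehat B_{12}+\langle g,\widehat f\rangle\big)/\widehat d_2,
$$
with $\widehat b=0$ if this expression is undefined. We reject $H_0$ when $|\widehat b|>C\Psi/\sqrt T$.

## 4 Theoretical Guarantees

Fix $\gamma\in(0,1)$, $\lambda_{\min}\in(0,(1-\gamma)/2]$, $\nu\in(0,1/2)$ and a level $\alpha\in(0,1/4)$.

**Assumption 1.** Every row of $\Theta$ has at most $\rho$ non-zero entries. All absolute row and column sums of $\Theta$ are at most $\gamma$.

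This implies Assumptions 1 and 2 of WKS. It also ensures that the stationary law is unique and is the limit of processes started in the remote past.

**Assumption 2.** For all $i$ and all $x\in[0,1]^p$, we have $\lambda_{\min}\le\mu_i+\sum_j\beta_{ij}x_j\le1-\lambda_{\min}$.

**Assumption 3.** The kernel is non-negative, $\kappa(1)>0$, and $\sum_ll\kappa(l)<\infty$.

**Assumption 4.** We have $p\ge2$, $\log p\le\sqrt T$ and $1\le\rho\le p^\nu$.

The last restriction on $\rho$ is the one used by Cai and Guo (2017).

Let $\Pi$ be the set of $(\mu,\Theta)$ satisfying Assumptions 1 and 2. Let $r^*$ be the infimum of those $r>0$ for which some test has both error probabilities at most $\alpha$, uniformly over $\Pi$, in testing $\beta_{12}=0$ against $|\beta_{12}|\ge r$. Constants $c$ and $C$ may depend on the kernel and on the fixed parameters, but not on $T$, $p$ or $\rho$. Throughout, $T$ exceeds such a constant.

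**Theorem 1.** *Suppose Assumptions 3 and 4 hold, and let $0<\gamma_-<\gamma<\gamma_+<1$. Then*
$$
c\,\Psi_{\gamma_-}(\Delta)\le\sqrt T\,r^*\le C\,\Psi_{\gamma_+}(\Delta).
$$
*The upper bound is attained by the test of Section 3.*

The lower bound covers every procedure, including those that use higher-order statistics of all $p$ units.

We next evaluate $\Psi$ when $z$ is a rational function. This includes finite-memory kernels and sums of exponentials. We call such a kernel *primitive* if $\Phi$ is one-to-one outside a finite subset of the Riemann sphere.

Let $\mathcal Z$ be the set of common zeros of $z$ and $w$ on the sphere. It is invariant under $\zeta\mapsto1/\zeta$. Let $\mathcal Z^*=\mathcal Z\setminus\{-1\}$ if $-1$ is a simple zero of $z$, and $\mathcal Z^*=\mathcal Z$ otherwise. For $|\zeta|\le1$, define the harmonic measure
$$
h_\gamma(\zeta)=\mathbb P\big(\text{planar Brownian motion from }\zeta\text{ hits }\{|w|\ge1/\gamma\}\text{ before }\mathbb T\big).
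$$
Extend it by $h_\gamma(1/\zeta)=h_\gamma(\zeta)$, and put
$$
\theta(\gamma)=\min_{\zeta\in\mathcal Z^*}h_\gamma(\zeta),\qquad\text{with }\theta(\gamma)=1\text{ if }\mathcal Z^*=\emptyset .
$$

**Theorem 2.** *Suppose Assumptions 3 and 4 hold and the kernel is rational and primitive. Then, as $\Delta\to\infty$,*
$$
r^*=T^{-1/2}\Delta^{\theta(\gamma)+o(1)}.
$$
*If $\mathcal Z^*=\emptyset$, then $r^*\asymp T^{-1/2}\Delta$.*

At a common zero of $z$ and $w$, indirect effects vanish to higher order than direct ones. The edge can thus be read from the cross-spectrum near that point. The data give the cross-spectrum only on $\mathbb T$, and $\theta$ is the cost of continuing it analytically to the zero. Theorem 2 says that no other method has a better exponent.

Our last result concerns zeros on $\mathbb T$ itself. Near a simple zero $\zeta_k\in\mathbb T$, we can write $z=\psi_k(w)$ for a convergent power series $\psi_k$. Let $m$ be the lowest degree at which two of the series $\psi_k$ have different coefficients. In particular, $m=1$ when the curve $z(\mathbb T)$ crosses itself transversally at the origin.

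**Theorem 3.** *Suppose Assumptions 3 and 4 hold.*

*(a) For every kernel, $c\log\Delta\le\sqrt T\,r^*\le C\Delta$.*

*(b) Suppose that $z$ is rational and has zeros on $\mathbb T$, all of them simple, and that $m<\infty$. Then*
$$
r^*\asymp T^{-1/2}(\log\Delta)^{m+1/2}.
$$

By part (a), $r^*\asymp T^{-1/2}$ if and only if $\Delta$ is bounded.

## 5 Confidence Regions

The same rates govern interval estimation.

**Theorem 4.** *Under the conditions of Theorem 1, the interval $\widehat b\pm C\Psi_{\gamma_+}(\Delta)/\sqrt T$ covers $\beta_{12}$ with probability at least $1-\alpha$, uniformly over $\Pi$. Every interval with this coverage has expected length at least $c\Psi_{\gamma_-}(\Delta)/\sqrt T$ at some point of $\Pi$ with $\beta_{12}=0$.*

## 6 Application

We apply the results to three families of kernels.

**The exponential kernel.** Let $\kappa(l)=(1-q)q^{l-1}$ with $0<q<1$. The simulations of WKS correspond to $q=1/e$. Here $z=(1-q)\zeta/(1-q\zeta)$ is one-to-one and vanishes only at 0, where $w\ne0$. Hence $\mathcal Z=\emptyset$ and $r^*\asymp\Delta/\sqrt T$.

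**The alpha kernel.** Let $\kappa(l)=(1-q)^2lq^{l-1}$, a standard shape for a synaptic response. Then
$$
z=\frac{(1-q)^2\zeta}{(1-q\zeta)^2},\qquad w=\frac{(1-q)^2\zeta}{(\zeta-q)^2}.
$$
The pair $(1/z,1/w)$ is an invertible affine function of $(\zeta,1/\zeta)$, so the kernel is primitive. We have $\mathcal Z^*=\{0,\infty\}$. Therefore $\theta$ is the probability that Brownian motion from 0 hits
$$
\{\zeta:\ |\zeta-q|^2\le\gamma(1-q)^2|\zeta|\}
$$
before leaving the unit disc.

This set contains a neighbourhood of $q$, so $\theta>0$. If $\gamma(1-q)^2<4q$, it misses the segment $[-1,0]$, so $\theta<1$. For $q=1/e$ this holds for every $\gamma$. If instead $\gamma(1-q)^2\ge4q$, the set contains the circle $|\zeta|=q$, so $\theta=1$.

The set shrinks to a point as $\gamma\to0$, and $\theta$ is continuous in $\gamma$ (Appendix A). So for $q=1/10$, every exponent in $(0,1]$ occurs as $\gamma$ varies. When $\rho\ge\sqrt{T/\log p}$, the rate is $(\log p)^{\theta/2+o(1)}/\sqrt T$.

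**Three lags.** Let $\kappa\propto(1,a,1,0,\dots)$ with $0\le a<2$. Then $z(e^{i\omega})=r(\omega)e^{2i\omega}$, where $r(\omega)=(a+2\cos\omega)/(a+2)$. There are simple zeros at $\pm\omega_0$, where $\cos\omega_0=-a/2$. The number $m$ is the intersection multiplicity of the arc through $\omega_0$ with its mirror image in the real axis. The arc has tangent direction $e^{2i\omega_0}$, so $m=1$ unless $a\in\{0,\sqrt2\}$.

For these two cases, write $z=x+iy$ and $\phi=\omega-\omega_0$. If $a=0$, then $y=x\tan2\phi$, which gives $m=2$. If $a=\sqrt2$, then $x=-y\tan2\phi$ and $y=-r\cos2\phi$. Since $r''(\omega_0)\ne0$, the first odd term of $x$ as a function of $y$ is cubic, which gives $m=3$. The power of $\log\Delta$ is thus $5/2$ at $a=0$, $7/2$ at $a=\sqrt2$, and $3/2$ otherwise.

## 7 Discussion

We determined the cost of dimension in inference for one edge of a linear Hawkes network. The boundary of the parametric regime is the same for all kernels. Past it, the cost ranges from logarithmic to linear in $\Delta$, according to the zeros of the kernel's generating function and the stability margin of the network.

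Our results are for discrete time and a known common kernel, and the lower bound uses coefficients of both signs. The procedure depends on $\rho$ and $\gamma$, and we make no claim about its efficiency constant. It remains open to remove the $o(1)$ in Theorem 2 and to treat $\log p\gg\sqrt T$, where higher-order statistics may matter.

## Appendix A: Proof of Main Results

We first describe the main steps. The lemmas are collected in Appendix B.

**Theorems 1 and 4.** For the upper bound, we show that $\widehat f$ estimates $F\circ\Phi$ for a series with $\|F\|_{\gamma_+}\le C\Delta/\sqrt T$, and that $F_{10}$ is the remaining bias. For the lower bound, we realize a near-maximizer of (2) by weakly attached paths. Lemma 6 shows that the other units reveal almost nothing. Lemma 5 shows that the law of units 1 and 2 is determined, to sufficient accuracy, by a spectrum.

**Theorems 2 and 3.** By Theorem 1, these are statements about $\Psi$. The upper bounds express $F_{10}$ through derivatives of $F\circ\Phi$ at the zeros. The lower bounds use functions that peak at the origin of $\mathbb C^2$.

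A *site* is a pair $\sigma=(i,t)$. Sites are ordered by time and then by unit. Absolute values and inequalities for matrices are entrywise.

### Proof of Theorems 1 and 4: upper bound

Let $\delta=\min(\rho\eta^2,\eta)$. Then $\sqrt T\delta\le C\Delta$. Indeed, $\log(pT)\le5\log p$ if $p\ge T^{1/4}$, and $\sqrt T\rho\eta^2\le C$ otherwise.

Condition on the history up to time $N$, on the event of Lemma 2, and put $E=\Theta-\widehat\Theta$. Every row $E_i$ satisfies
$$
\|E_i\|_\infty\le C\eta,\qquad\|E_i\|_1\le C\delta/\eta,\qquad\|E_i\|_2^2\le C\delta .
\tag{6}
$$
Let $\Gamma(l)$ be the lag-$l$ covariance of $Y-\widehat\Theta x$ under the stationary law, with $\widehat\Theta$ held fixed. After centering, this process is obtained from $\epsilon$ by the filter $(I-z\widehat\Theta)(I-z\Theta)^{-1}$. Hence
$$
\sum_l\Gamma(l)\zeta^l=\Big(I+\sum_{a\ge1}z^aE\Theta^{a-1}\Big)D\Big(I+\sum_{b\ge1}w^bE\Theta^{b-1}\Big)^\top .
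\tag{7}
$$
We have $\|\Theta\|_{\rm op}\le\gamma$. So by (6), the coefficient of $z^aw^b$ with $a,b\ge1$ has entries $O(\delta\gamma^{a+b})$. Among the pure powers of $z$ and $w$, only $z$ has a lag-one Fourier coefficient. Therefore $B=\Gamma(1)/\kappa(1)$ satisfies $|B-ED|\le C\delta$.

The absolute column sums of $M_a$ are $O(\gamma^a)$. The identity $\Theta^n-\widehat\Theta^n=\sum_{l<n}\widehat\Theta^lE\Theta^{n-1-l}$ and the bound $|\widehat D-D|\le C\eta$ give
$$
|D^{-1}\Theta^{a-1}D-M_a|\le Ca\gamma^a\eta .
$$
Using (6) again,
$$
|E\Theta^{a-1}D-BM_a|\le|ED(D^{-1}\Theta^{a-1}D-M_a)|+|(ED-B)M_a|\le Ca\gamma^a\delta .
$$
Define $f$ by (4) with $\Gamma$ and $B$ in place of $\widehat\Gamma$ and $\widehat B$. By (7) and these bounds, $f=F\circ\Phi$ with
$$
F_{00}=0,\qquad F_{10}=E_{12}d_2-B_{12},\qquad\|F\|_{\gamma_+}\le C\delta .
$$
So (5) gives $|F_{10}-\langle g,f\rangle|\le C\Psi/\sqrt T$.

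By Lemma 3, each entry of $(\widehat B-B)M_a$ has conditional mean absolute value $O(\gamma^a/\sqrt T)$. Also $|\langle g,z^a\rangle|$ and $|\langle g,w^a\rangle|$ are at most $\Psi$. Applying Lemma 3 to the first sum in (4) as well, we get $\mathbb E|\langle g,\widehat f-f\rangle|\le C\Psi/\sqrt T$. Consequently,
$$
\widehat b-\beta_{12}=E_{12}\big(d_2/\widehat d_2-1\big)+R/\widehat d_2,\qquad\mathbb E|R|\le C\Psi/\sqrt T .
$$
Here $\widehat d_2\ge\lambda_{\min}/4$, and the first term is $O(\eta^2)=O(T^{-1/2})$. Markov's inequality gives the coverage claim of Theorem 4, and hence the upper bound of Theorem 1. ∎

### Proof of Theorems 1 and 4: lower bound

It suffices to find two priors on $\Pi$ whose mixtures are within total variation $1/4$. The first must have $\beta_{12}=0$, and the second a fixed value $\beta_{12}\ge c\Psi_{\gamma_-}(\Delta)/\sqrt T$. The two errors of any test then sum to at least $3/4>2\alpha$. Moreover, under the first mixture, a valid interval contains both values with probability at least $1/4$.

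We always take $\mu_i=(1-\sum_j\beta_{ij})/2$, so that Assumption 2 follows from Assumption 1. The variables $X=2Y-1\in\{\pm1\}$ have conditional means
$$
m_i(t)=\sum_{j,l}\beta_{ij}\kappa(l)X_j(t-l).
$$
If $\Delta$ is below a constant $\Delta_0$, compare $\Theta=0$ with the network whose only edge is $\beta_{12}=c/\sqrt T$. The Kullback–Leibler divergence is at most $c^2$, which suffices because $\Psi_{\gamma_-}(\Delta)\le\Delta_0$.

Assume now that $\Delta\ge\Delta_0$. We choose $c_1$ small, then $c_2$ small, then $\Delta_0$ large. Put
$$
k_0=\min\{\rho,\sqrt{T/\log p}\},\qquad\varepsilon^2=c_1\frac{\log p}T,\qquad\delta=k_0\varepsilon^2=\frac{c_1(\Delta-e)}{\sqrt T}.
$$
Since $\log p\le\sqrt T$,
$$
k_0\ge\Delta-e,\qquad k_0\varepsilon\le\sqrt{c_1},\qquad T\delta^2\varepsilon^2\le c_1^3 .
\tag{8}
$$

**A polynomial.** Take a near-maximizer in (2), and discard its terms of degree above $n=\lceil C\log\Delta\rceil$. Their absolute sum on $\mathbb T$ is at most 1. We obtain a polynomial $F$ with
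$$
F_{00}=0,\qquad F_{10}\ge\Psi_{\gamma_-}(\Delta)/2,\qquad\|F\circ\Phi\|_2\le2,\qquad\|F\|_{\gamma_-}\le\Delta .
$$

**Motifs.** Fix $\gamma_1\in(\gamma_-,\gamma)$. A *motif* is a network $H$ on at most $n$ units, with absolute row and column sums at most $\gamma_1$. It carries four *port* vectors $u_1,u_2,v_1,v_2$. Each has at most one non-zero entry, of modulus at most 1. When the motif is *attached*, unit $i\in\{1,2\}$ receives weights $\varepsilon u_i$ from it and sends weights $\varepsilon v_i$ to it.

Let $D_H$ be the innovation covariance of the isolated stationary motif in the $\pm1$ coding. Define
$$
\begin{aligned}
S_{ij}={}&z^2u_i^\top(I-zH)^{-1}v_j+w^2u_j^\top(I-wH)^{-1}v_i\\
&+zw\,u_i^\top(I-zH)^{-1}D_H(I-wH^\top)^{-1}u_j .
\end{aligned}
$$
For a network with attached motifs indexed by $r$, and with $\beta_{11}=\beta_{22}=0$, put
$$
\mathcal S_{ij}=\beta_{ij}z+\beta_{ji}w+\varepsilon^2\sum_rS^r_{ij}.
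\tag{9}
$$

Each monomial $z^aw^b$ with $2\le a+b\le n$ is realized by one of the following motifs. Ports not mentioned are zero.

- If $a,b\ge1$, take a root with two outgoing paths, of $a-1$ and $b-1$ edges. Edges leaving the root have weight $\gamma_1/2$, and the others have weight $\gamma_1$. Place $u_1$ and $u_2$ at the respective ends.
- If $b=0$, take a path of $a-2$ edges of weight $\gamma_1$. Place $v_2$ at its start and $u_1$ at its end.
- If $a=0$, use the previous construction with units 1 and 2 exchanged.

In each case $S_{12}$ is a multiple of $z^aw^b$. By scaling a port, its coefficient can be any number of modulus at most $\gamma_1^{a+b}/4$.

**The two hypotheses.** Under the alternative, set $\beta_{12}=c_2F_{10}/\sqrt T$ and $\beta_{21}=c_2F_{01}/\sqrt T$. Both have modulus at most $\delta$. Attach enough motifs of each type to make
$$
\mathcal S^{(1)}_{12}=c_2\,F\circ\Phi/\sqrt T .
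$$
By (8), the number $k$ of motifs required satisfies
$$
k\le\sum_{a+b\le n}\Big(1+\frac{4c_2|F_{ab}|}{\sqrt T\varepsilon^2\gamma_1^{a+b}}\Big)\le(n+1)^2+\frac{Cc_2}{c_1}k_0\le\frac{k_0}2 .
$$
Give each motif a twin, with the same $H$ and zero ports.

Under the null, set $\beta_{12}=\beta_{21}=0$ and move the ports $u_2,v_2$ of each motif to its twin. Then
$$
\mathcal S^{(0)}_{12}=\mathcal S^{(0)}_{21}=0,\qquad\mathcal S^{(0)}_{ii}=\mathcal S^{(1)}_{ii}.
\tag{10}
$$

Under both hypotheses, make $J=\lfloor(p-2)/(2kn)\rfloor$ copies of each of the $2k$ motifs. Attach one copy, chosen uniformly and independently for each motif, and leave the others isolated. Unused units are also isolated.

All these networks belong to $\Pi$. In-degrees are at most $k+1\le\rho$. Absolute row and column sums are at most $k_0\varepsilon+\delta\le2\sqrt{c_1}$ for units 1 and 2, and at most $\gamma_1+2\varepsilon$ for the others.

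**The distance between the mixtures.** Let $P^{(0)}$ and $P^{(1)}$ be the laws of units 1 and 2 on $[1,T]$. By Lemma 6, the $j$th mixture has divergence at most
$$
\frac{2k}J\,e^{C(T\varepsilon^2+n)}\le p^{2\nu-1+Cc_1}(\log p)^C
$$
from the product of $P^{(j)}$ with a law that does not depend on $j$. Here we used $n\le C\log\log p$. The bound is arbitrarily small for small $c_1$ and large $\Delta_0$, since $\log p\ge(\Delta_0-e)^2$.

It remains to compare $P^{(0)}$ with $P^{(1)}$. For sites $\sigma=(i,t)$ and $\tau=(j,t')$ of units 1 and 2, write $\mathcal S_{\sigma\tau}=[\mathcal S_{ij}]_{t-t'}$. Let $Q$ be the law on these sites, for times in $[1,T]$, with successive conditional means $\sum_{\tau<\sigma}\mathcal S^{(0)}_{\sigma\tau}X_\tau$. These means have modulus at most $C\delta\le1/2$.

Two laws on $\{\pm1\}$ with means $m$ and $m'$ have divergence at most $2(m-m')^2$ when $|m'|\le1/2$. The chain rule and Lemma 5 therefore give
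$$
\mathrm{KL}(P^{(j)}\|Q)\le C(T\delta^2\varepsilon^2+\delta^2)+4\sum_\sigma\mathbb E\Big(\sum_{\tau<\sigma}(\mathcal S^{(j)}-\mathcal S^{(0)})_{\sigma\tau}X_\tau\Big)^2 .
$$
By (10), each inner coefficient vector has Euclidean norm at most $2c_2/\sqrt T$. Since $\mathbb EX=0$, Lemma 1 bounds the last term by $Cc_2^2$. By (8), both divergences can be made arbitrarily small. Pinsker's inequality and the triangle inequality complete the proof. ∎

### Proof of Theorem 2

The function $\gamma\mapsto h_\gamma(\zeta)$ is continuous. To see this, note that the image of Brownian motion under $w$ is a time-changed Brownian motion. Its modulus therefore exceeds a given level greater than 1 immediately after reaching it. So the maximum of $|w|$ before the exit from the disc has no atom above 1.

By Theorem 1 and this continuity, it suffices to prove that $\Psi_\gamma(\Delta)=\Delta^{\theta(\gamma)+o(1)}$ for every $\gamma$, and that $\Psi_\gamma(\Delta)\ge c\Delta$ when $\mathcal Z^*=\emptyset$.

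By primitivity, $\Phi$ is the normalization of an irreducible algebraic curve $V=\{P=0\}\subset\mathbb C^2$, with $P$ an irreducible polynomial. The branches of $V$ at the origin correspond to the points of $\mathcal Z$. Put $U_\gamma=\{\zeta:|z(\zeta)|,|w(\zeta)|<1/\gamma\}$.

**Case $\mathcal Z^*=\emptyset$.** If $\mathcal Z=\emptyset$, take $F=zP/P(0,0)$. Otherwise $\mathcal Z=\{-1\}$, and the origin is a smooth point of $V$ with tangent $(1,-1)$. In that case take $F=P/\partial_zP(0,0)$. Either way, $F$ is a polynomial with $F_{00}=0$, $F_{10}=1$ and $F\circ\Phi=0$. Scaling it gives $\Psi_\gamma(\Delta)\ge c\Delta$.

From now on $\mathcal Z^*\ne\emptyset$. Let $\zeta_0\in\mathcal Z^*$, with $|\zeta_0|\le1$, attain $\theta(\gamma)$. The branches at $\zeta_0$ and $1/\zeta_0$ form a singular germ: either they are distinct, or $\zeta_0=-1$ and $\Phi'(-1)=0$. Hence, for $M$ large enough, every holomorphic germ $F$ at the origin satisfies
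$$
F\circ\Phi\text{ vanishes to order }M\text{ at }\zeta_0^{\pm1}\quad\Longrightarrow\quad F_{00}=F_{10}=0 .
\tag{11}
$$
Indeed, by Lemma 7(i), $(F\circ\Phi)/z^2$ is the pull-back of a germ $G$. Then $F-z^2G$ vanishes on a singular germ, so its gradient at the origin is zero.

**Upper bound.** By (11) and linear algebra, $F_{10}$ is a fixed linear combination of the derivatives of $f=F\circ\Phi$ of order less than $M$ at $\zeta_0^{\pm1}$. Let $F$ be feasible in (2), and take $\gamma'\in(\gamma,1)$. Then $|f|\le C\Delta$ on $\overline U_{\gamma'}$.

Suppose first that $|\zeta_0|=1$. The set $U_{\gamma'}$ contains an annulus around $\mathbb T$, so $|[f]_l|\le C\Delta e^{-c|l|}$. Split the Fourier series at $|l|=C\log\Delta$ and apply the Cauchy–Schwarz inequality to the first part. This gives
$$
\sup_{\mathbb T}|f^{(j)}|\le C_j(\log\Delta)^{j+1/2}.
\tag{12}
$$
Hence $F_{10}\le\Delta^{o(1)}$, as required.

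Suppose next that $|\zeta_0|<1$. Start Brownian motion at a point $\zeta$ near $\zeta_0$, and stop it on $\mathbb T\cup\{|w|\ge1/\gamma'\}$. On $\mathbb T$, its stopping law is dominated by the Poisson kernel of the disc. Since $\log|f|$ is subharmonic,
$$
\log|f(\zeta)|\le h_{\gamma'}(\zeta)\log(C\Delta)+C\int_{\mathbb T}\log^+|f|\le h_{\gamma'}(\zeta)\log\Delta+C .
$$
The same bound holds for $f(1/\zeta)$. Apply Cauchy's estimate on a small circle around $\zeta_0$. Letting its radius tend to zero and $\gamma'\downarrow\gamma$ gives $\limsup\log\Psi_\gamma(\Delta)/\log\Delta\le\theta(\gamma)$.

**Lower bound.** Fix $\gamma_2<\gamma_1<\gamma$ and $\varepsilon>0$, and write $h=h_{\gamma_2}$ and $\theta_2=\theta(\gamma_2)$. On $U_{\gamma_2}$, the function $h$ is continuous and non-negative. It vanishes on $\mathbb T$ and is harmonic elsewhere, so it is subharmonic.

Each $\zeta_k\in\mathcal Z^*$ has $h(\zeta_k)\ge\theta_2$. Apply Lemma 7(iii), select the function that attains the maximum at $\zeta_k$, and normalize it. This gives $t_k>0$ and a holomorphic $\varphi_k$ on $U_{\gamma_2}$ with
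$$
\varphi_k(\zeta_k)=1,\qquad t_k\log|\varphi_k|\le h-\theta_2+\varepsilon\quad\text{on }\overline U_{\gamma_1}.
$$
Put $n_k=\lceil t_k\log\Delta\rceil$. Increase $M$ so that Lemma 7(i) applies at all the finitely many singular points of $V$.

Use a Möbius coordinate that is finite on $\overline U_{\gamma_2}$. Hermite interpolation gives polynomials $q_k$ in this coordinate, of bounded degree, with the following properties.

- The function $q_k\varphi_k^{n_k}-1$ vanishes to order $M$ at $\zeta_k$.
- The polynomial $q_k$ vanishes to order $M$ at the other points of $\mathcal Z^*$, and at all preimages of non-zero singular points of $V$.

The coefficients of $q_k$ are $O(n_k^M)$, because so are the first $M$ derivatives of $\varphi_k^{-n_k}$ at $\zeta_k$.

If $\mathcal Z=\mathcal Z^*$, put $F^0=z$. Otherwise, write the branch at $-1$ as $z=\psi(w)$, and let $F^0$ be $z$ minus the Taylor polynomial of $\psi(w)$ of degree $M$. In both cases $F^0_{00}=0$ and $F^0_{10}=1$. Define
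$$
f=(F^0\circ\Phi)\sum_kq_k\varphi_k^{n_k},\qquad\text{so that}\qquad|f|\le C\Delta^{h-\theta_2+2\varepsilon}\ \text{ on }U_{\gamma_1}.
$$
The difference $f-F^0\circ\Phi$ vanishes to order $M$ on all of $\mathcal Z$. The function $f$ itself vanishes to order $M$ above every other singular point. By Lemma 7(i), $f$ therefore defines a holomorphic function on the part of $V$ inside the bidisc of radius $1/\gamma_1$.

Extend it to the bidisc by Lemma 7(ii), and call the extension $F$. Cauchy's estimate on the torus of radius $1/\gamma$, and the fact that $h=0$ on $\mathbb T$, give
$$
\|F\|_\gamma\le C\Delta^{1-\theta_2+2\varepsilon},\qquad\|F\circ\Phi\|_2\le C\Delta^{-\theta_2+2\varepsilon}.
$$
Applying (11) to $F-F^0$ shows that $F_{00}=0$ and $F_{10}=1$. Scaling $F$ gives $\Psi_\gamma(\Delta)\ge c\Delta^{\theta_2-2\varepsilon}$. Finally, let $\varepsilon\downarrow0$ and $\gamma_2\uparrow\gamma$. ∎

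### Proof of Theorem 3

By Theorem 1, it suffices to bound $\Psi_\gamma(\Delta)$ for every $\gamma$ and large $\Delta$. For odd $n$, define the polynomial $Q_n$ by
$$
Q_n(x^2)=\frac{\sin(n\arcsin x)}{nx}.
$$
The numerator is a Chebyshev polynomial up to sign, so the coefficients of $Q_n$ are at most $C^n$ in modulus. Moreover, $Q_n(0)=1$, and $|Q_n(zw)|\le\min\{1,(n|z|)^{-1}\}$ on $\mathbb T$. Take an odd $n\asymp\log\Delta$, with a sufficiently small constant.

(a) The series $F=nzQ_n(zw)$ is feasible in (2), so $\Psi_\gamma(\Delta)\ge c\log\Delta$. The upper bound is $\Psi_\gamma(\Delta)\le\Delta$.

(b) Choose $k$ and $k'$ such that $\psi_k-\psi_{k'}$ has order exactly $m$. For every $F$,
$$
F(\psi_k(w),w)-F(\psi_{k'}(w),w)=F_{10}\big(\psi_k(w)-\psi_{k'}(w)\big)+O(w^{m+1}).
$$
So $F_{10}$ is a fixed linear combination of derivatives of $F\circ\Phi$ of order at most $m$ at $\zeta_k$ and $\zeta_{k'}$. The proof of (12) did not use primitivity, and it gives $\Psi_\gamma(\Delta)\le C(\log\Delta)^{m+1/2}$.

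Conversely, let $\psi$ be the Taylor polynomial of degree $m-1$ shared by all the $\psi_k$. Then $|z-\psi(w)|\le C|z|^m$ on $\mathbb T$. Take
$$
F=(z-\psi(w))\,Q_n(zw)^{m+1}.
$$
We have $F_{00}=0$, $F_{10}=1$ and $\|F\|_\gamma\le C^n$. Since the zeros on $\mathbb T$ are simple,
$$
\|F\circ\Phi\|_2^2\le C\int_0^\infty x^{2m}\min\{1,(nx)^{-2m-2}\}\,dx\le Cn^{-2m-1}.
$$
Hence $cn^{m+1/2}F$ is feasible in (2). ∎

## Appendix B: Auxiliary Results

Write $\bar\kappa(t)=\sum_{l\ge t}\kappa(l)$. By Assumption 3, $\sum_{t\ge1}\bar\kappa(t)<\infty$. Let $\operatorname{osc}_\sigma G$ be the largest change in $G$ caused by flipping the variable at site $\sigma$. All couplings below use a common uniform variable at each site.

The first lemma is an instance of the coupling method of Chazottes et al. (2007).

**Lemma 1.** *Under Assumption 1, let $G$ be a continuous function of the process with $\operatorname{osc}_\sigma G\le b_\sigma$ and $\sum_\sigma b_\sigma<\infty$. Then*
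$$
\mathbb P(|G-\mathbb EG|>y)\le2\exp(-cy^2/\|b\|_2^2).
$$
*The same holds for a process started from a fixed history.*

*Proof.* Start from a fixed history, and let $A_{(i,t),(j,t')}=|\beta_{ij}|\kappa(t-t')$ for $t>t'$, with all other entries zero. Couple the two continuations that follow the two values at a site $\tau$. Their disagreement probabilities $q$ satisfy $q\le e_\tau+Aq$. So the increment at $\tau$ of the Doob martingale of $G$ is bounded by $((I-A^\top)^{-1}b)_\tau$. Since $\|A\|_{\rm op}\le\gamma$, Azuma's inequality gives the claim. The stationary case follows by sending the starting time to $-\infty$. ∎

**Lemma 2.** *With probability at least $1-1/T$,*
$$
|\widehat\Theta|\le|\Theta|,\qquad|\Theta-\widehat\Theta|\le\min(|\Theta|,C\eta),\qquad|\widehat D-D|\le C\eta .
$$

*Proof.* Let $\epsilon_i^\circ(t)=Y_i(t)-\mu_i-\sum_j\beta_{ij}x_j^\circ(t)$. Then $|\epsilon_i^\circ(t)-\epsilon_i(t)|\le\bar\kappa(t)$, so exchanging the two changes any average below by $O(1/N)$.

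The following are bounded martingale differences in $t$:

- $\epsilon_j(t)Z(t)$, for $Z$ as in (3);
- $\epsilon_j(t)Y_k(t)$, for $k\ne j$;
- $\epsilon_j(t)Y_j(t)-\lambda_j(t)(1-\lambda_j(t))$.

By Azuma's inequality and a union bound, their averages over $t\le N$ are all $O(\eta)$ with probability at least $1-1/(2T)$. By Lemma 1, the same holds for the averages of $\epsilon_j(t)^2-d_j$.

On these events, the criterion (3) is $O(\eta)$ at the true parameter, and hence at the minimizer. Let $e(t)=u_0+u^\top x^\circ(t)$ be the difference between the two corresponding predictors. The average of $e(t)Z(t)$ is then $O(\eta)$ for every $Z$.

For $t\ge2$, the variable $\epsilon_j^\circ(t-1)$ is a combination of the $Z(t)$ with coefficients of $\ell_1$-norm at most 3. So the average of $e(t)\epsilon_j(t-1)$ is $O(\eta)$. On the other hand, expanding $e(t)$ and using the martingale bounds shows that this average equals
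$$
u_j\kappa(1)\frac1N\sum_{t=1}^N\lambda_j(t)(1-\lambda_j(t))+O(\eta).
$$
Thus $\|u\|_\infty\le C_0\eta$, and soft-thresholding gives the first two claims.

Finally, $e$ is itself a combination of the $Z$ with $\ell_1$-norm at most 3. So the averages of $e^2$ and $e\epsilon_i^\circ$ are $O(\eta)$, which gives the last claim. ∎

**Lemma 3.** *Condition on the history up to time $N$, on the event of Lemma 2. For any $v,v'$ of $\ell_1$-norm at most 1 and any $g\in\ell_2(\mathbb Z)$,*
$$
\mathbb E\Big|\sum_lg_l\,v^\top\big(\widehat\Gamma(l)-\Gamma(l)\big)v'\Big|\le C\|g\|_2/\sqrt N .
$$

*Proof.* After time $N$, couple $Y$ with a stationary process $Y'$ whose past is independent of the given history. Let $q(t)=\max_j\mathbb P(Y_j(N+t)\ne Y_j'(N+t))$. Then
$$
q(t)\le\gamma\sum_{l<t}\kappa(l)q(t-l)+\bar\kappa(t),
$$
so $\sum_tq(t)\le C$.

Let $a,a'\in\mathbb R^N$ collect $v^\top(Y'-\widehat\Theta x')$ and $v'^\top(Y'-\widehat\Theta x')$ over $(N,2N]$, centered at their expectations. Let $G=(g_{t-t'})$, and let $\mathsf P$ be the projection orthogonal to the constants. Then
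$$
\sum_lg_l\,v^\top\widehat\Gamma(l)v'=N^{-1}(a+r)^\top\mathsf PG\mathsf P(a'+r'),
$$
where all four vectors have bounded entries and $\mathbb E(\|r\|_1+\|r'\|_1)\le C$. We have $|r^\top\mathsf PG\mathsf Py|\le2\|r\|_1\|g\|_2\|y\|_2$ for every $y$, and similarly for $r'$. So the terms containing $r$ or $r'$ obey the required bound.

Next consider the mean of $a^\top\mathsf PG\mathsf Pa'$. We have $\|G\|_F\le\sqrt N\|g\|_2$, the matrix $\mathsf PG\mathsf P-G$ has rank at most 2, and $\|\mathbb E\,aa'^\top\|_{\rm op}\le C$. Hence
$$
N^{-1}\mathbb E\,a^\top\mathsf PG\mathsf Pa'=\sum_l(1-|l|/N)_+\,g_l\,v^\top\Gamma(l)v'+O(\|g\|_2/\sqrt N).
$$
By (7) and Assumption 3, $\sum_l|l|\,|v^\top\Gamma(l)v'|\le C$. So the weights $(1-|l|/N)_+$ may be replaced by 1.

For the variance, write $a^\top\mathsf PG\mathsf Pa'=\sum_{\sigma,\tau}R_{\sigma\tau}\epsilon'_\sigma\epsilon'_\tau$, where $\|R\|_F\le C\|G\|_F$. The $\epsilon'_\sigma$ are martingale differences bounded by 1. So the off-diagonal part has variance at most
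$$
\sum_\sigma\mathbb E\Big(\sum_{\tau<\sigma}(R_{\sigma\tau}+R_{\tau\sigma})\epsilon'_\tau\Big)^2\le2\|R\|_F^2 .
$$
The oscillations of the diagonal part are at most $2(I+A^\top)|\operatorname{diag}R|$, with $A$ as in Lemma 1. Its variance is therefore at most $C\|R\|_F^2$. ∎

The next lemma is the linear response estimate. Its constants do not depend on the number of variables.

**Lemma 4.** *Let $A$ be a finite strictly lower triangular matrix with absolute row and column sums at most $\gamma<1$. Let $\pi_a$ be the law of $\pm1$ variables $\xi$ with successive conditional means $m=A\xi+a$. Suppose that $\|a\|_\infty,\|b\|_\infty\le\varepsilon$ and that $\operatorname{osc}_\sigma W\le\varepsilon^2$ for all $\sigma$, where $\varepsilon\le\varepsilon_0(\gamma)$. Then the law $\widetilde\pi\propto\pi_a\,e^{b^\top\xi+W(\xi)}$ satisfies*
$$
\big\|\mathbb E_{\widetilde\pi}\xi-(I-A)^{-1}a-\Sigma b\big\|_\infty\le C(\gamma)\varepsilon^2,\qquad\Sigma=\operatorname{Cov}_{\pi_0}(\xi).
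$$

*Proof.* Put $y=(I-A^\top)^{-1}b$. Then $\|y\|_\infty\le C\varepsilon$, and $b^\top\xi=\sum_\sigma y_\sigma(\xi_\sigma-m_\sigma)$ up to an additive constant. Let $\pi'$ be obtained by tilting each transition of $\pi_a$ by $e^{y_\sigma\xi_\sigma}$. Its conditional means are
$$
m'_\sigma=\frac{m_\sigma+\tanh y_\sigma}{1+m_\sigma\tanh y_\sigma}=m_\sigma+y_\sigma(1-m_\sigma^2)+O(\varepsilon^2),
$$
and $|\partial m'_\sigma/\partial m_\sigma|\le1+C\varepsilon$. Moreover, $\widetilde\pi\propto\pi'e^{W'}$, where
$$
W'=W+\sum_\sigma\big\{\log(\cosh y_\sigma+m_\sigma\sinh y_\sigma)-y_\sigma m_\sigma\big\}.
$$
Each summand has derivative $O(\varepsilon^2)$ in $m_\sigma$. The bound on column sums thus gives $\operatorname{osc}_\tau W'\le C\varepsilon^2$.

Let $W_\sigma=\log\mathbb E_{\pi'}[e^{W'}\mid\xi_{\le\sigma}]$ and $\ell_\sigma=\operatorname{osc}_\sigma W_\sigma$. For $\tau<\sigma$, flipping $\xi_\tau$ changes the transition probability at $\sigma$ by at most $(1+C\varepsilon)|A_{\sigma\tau}|$. Hence
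$$
\operatorname{osc}_\tau W_{\sigma-1}\le\operatorname{osc}_\tau W_\sigma+(1+C\varepsilon)|A_{\sigma\tau}|(e^{\ell_\sigma}-1).
$$
Summing over $\sigma>\tau$ gives
$$
\ell_\tau\le C\varepsilon^2+(1+C\varepsilon)\gamma\max_{\sigma>\tau}(e^{\ell_\sigma}-1).
$$
Since $\gamma<1$, backward induction yields $\ell_\tau\le C\varepsilon^2$ for small $\varepsilon$. The transitions of $\widetilde\pi$ are those of $\pi'$ multiplied by $e^{W_\sigma-W_{\sigma-1}}$. Its conditional means are therefore
$$
m_\sigma+y_\sigma(1-m_\sigma^2)+O(\varepsilon^2).
\tag{13}
$$

In particular, they equal $(A\xi)_\sigma+O(\varepsilon)$. By the bound on row sums, the coupling of $\widetilde\pi$ with $\pi_0$ disagrees at each site with probability $O(\varepsilon)$. So $\mathbb E_{\widetilde\pi}(1-m_\sigma^2)=(D_0)_{\sigma\sigma}+O(\varepsilon)$, where $D_0$ is the diagonal innovation covariance of $\pi_0$.

Taking expectations in (13) gives $(I-A)\mathbb E_{\widetilde\pi}\xi=a+D_0y+O(\varepsilon^2)$. The claim follows from $\Sigma=(I-A)^{-1}D_0(I-A^\top)^{-1}$. ∎

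**Lemma 5.** *Consider either hypothesis in the lower bound. Let $\sigma,\tau$ range over the sites of units 1 and 2 with times in $[1,T]$. Then*
$$
\sum_\sigma\mathbb E\Big(\mathbb E[X_\sigma\mid X_\tau,\tau<\sigma]-\sum_{\tau<\sigma}\mathcal S_{\sigma\tau}X_\tau\Big)^2\le C(T\delta^2\varepsilon^2+\delta^2).
$$

*Proof.* First start the process at time $-t_0$, with $X=0$ at earlier times. Fix $\sigma=(i,t)$. Let $x$ collect the values of units 1 and 2 at all sites from time $-t_0$ that precede $\sigma$.

Let $\xi$ be the trajectory, before time $t$, of an attached motif $r$. Its conditional means are $A_r\xi+\varepsilon\mathsf V_rx$, and it contributes $\varepsilon\mathsf U_r\xi$ to the conditional means of units 1 and 2. Here $A_r$, $\mathsf U_r$ and $\mathsf V_r$ combine $H$, $u$ and $v$, respectively, with the kernel. The last two have absolute row and column sums at most 2.

For a site $\tau$ of unit 1 or 2, write $m_\tau=m_\tau^{-r}+\varepsilon(\mathsf U_r\xi)_\tau$. By (8), $|m_\tau^{-r}|\le1/2$. Given $x$ and the other motifs before time $t$, the law of $\xi$ is proportional to
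$$
\pi_{\varepsilon\mathsf V_rx}(\xi)\prod_{\tau<\sigma}\big(1+\varepsilon y_\tau(\mathsf U_r\xi)_\tau\big),\qquad y_\tau=\frac{x_\tau}{1+x_\tau m_\tau^{-r}}.
$$
Put $y_\tau=0$ for $\tau\ge\sigma$. The logarithm of the product is $\varepsilon y^\top\mathsf U_r\xi$ plus a function with oscillations $O(\varepsilon^2)$. Apply Lemma 4 and average over the other motifs. This gives, coordinatewise,
$$
\mathbb E[\xi\mid x]=\varepsilon(I-A_r)^{-1}\mathsf V_rx+\varepsilon\Sigma_r\mathsf U_r^\top\mathbb E[y\mid x]+O(\varepsilon^2).
\tag{14}
$$
The matrix $\Sigma_r$ has bounded absolute row sums, so (14) is $O(\varepsilon)$. Summing over the motifs gives $|\mathbb E[m_\tau^{-r}\mid x]|\le C\delta$.

We next replace $y$ by $x$. Since $y_\tau=x_\tau-m_\tau^{-r}+O((m_\tau^{-r})^2)$,
$$
|\mathbb E[y_\tau\mid x]-x_\tau|\le C\delta+C\,\mathbb E[(m_\tau^{-r})^2\mid x].
$$
The variable $m_\tau^{-r}$ is a centered linear function of $X$, whose coefficients have Euclidean norm at most $2\sqrt\delta$. By Lemma 1, its fourth moment is $O(\delta^2)$. The right-hand side above is therefore $O(\delta)$ in $L^2$.

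Now use $\mathbb E[X_\sigma\mid x]=\mathbb E[m_\sigma\mid x]$ and sum (14) over the at most $k_0$ motifs. We obtain
$$
\Big\|\mathbb E[X_\sigma\mid x]-\sum_{\tau<\sigma}\mathcal S^{t_0}_{\sigma\tau}x_\tau\Big\|_{L^2}\le C(k_0\varepsilon^3+\delta^2)\le C\delta\varepsilon,
$$
where, for $\tau=(j,t')$,
$$
\mathcal S^{t_0}_{\sigma\tau}=\beta_{ij}[z]_{t-t'}+\varepsilon^2\sum_r\big(\mathsf U_r(I-A_r)^{-1}\mathsf V_r+\mathsf U_r\Sigma_r\mathsf U_r^\top\big)_{\sigma\tau}.
$$

It remains to remove the unobserved times. Expanding the inverses gives
$$
|\mathcal S^{t_0}_{\sigma\tau}|\le C\delta\sum_{a,b}\gamma^{a+b}[z^aw^b]_{t-t'}.
$$
By Assumption 3, this bound has sum $O(\delta)$ over all $t\ge1$ and $t'\le0$. Take conditional expectations given the part of $x$ with times at least 1. The terms with $t'\le0$ then contribute $O(\delta^2)$ to the sum of squares.

Finally, let $t_0\to\infty$. The law on $[1,T]$ converges to the stationary law, and $\mathcal S^{t_0}_{\sigma\tau}\to\mathcal S_{\sigma\tau}$ by dominated convergence. The pure powers of $w$ in (9) play no role, because they have no Fourier coefficients at non-negative lags. ∎

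**Lemma 6.** *Consider either hypothesis in the lower bound. Let $\bar P$ be the mixture law of the data, $P_X$ the law of units 1 and 2, and $P_\circ$ the law of the other units when no motif is attached. Then*
$$
\mathrm{KL}(\bar P\,\|\,P_X\otimes P_\circ)\le\frac{2k}J\,e^{C(T\varepsilon^2+n)}.
$$

*Proof.* All trajectories are restricted to $[1,T]$. Let $\xi^r$ be the attached copy of motif $r$, and let $\pi_r$ be the law of an isolated copy. Let $O_r$ consist of units 1 and 2 together with the other attached copies. Let $G_r$ be the list of all $J$ copies of motif $r$.

Given $O_r$, the list $G_r$ is independent of the other lists. It has density $J^{-1}\sum_{j\le J}L(G_{r,j})$ with respect to $\pi_r^{\otimes J}$, where $L=dP_{\xi^r\mid O_r}/d\pi_r$. The variance of this density is at most $\mathbb E_{\pi_r}L^2/J$. The chain rule, convexity and the inequality $\mathrm{KL}\le\chi^2$ give
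$$
\mathrm{KL}(\bar P\,\|\,P_X\otimes P_\circ)\le\sum_r\mathbb E\,\mathrm{KL}\big(P_{G_r\mid O_r}\,\|\,\pi_r^{\otimes J}\big)\le\frac1J\sum_r\big\{1+\chi^2(P_{O_r,\xi^r}\,\|\,P_{O_r}\otimes\pi_r)\big\}.
$$

To bound each $\chi^2$, use its joint convexity to fix the history of the network up to time 0, and independently the history of the isolated copy. We compare the two transitions at time $t$. Each factors into three parts.

- The other attached motifs have the same transition under both laws.
- Under the second law, units 1 and 2 follow a mixture of product laws, whose means are within $2\varepsilon$ of those under the first law. All four outcomes have probability at least $1/16$.
- The means of the units of $\xi^r$ differ by at most $2\bar\kappa(t)$, plus at most $2\varepsilon$ at the port units. All these means lie in $[-\gamma,\gamma]$.

So one step has $1+\chi^2\le\exp\{C(\varepsilon^2+n\bar\kappa(t)^2)\}$, uniformly in the past. Multiplying over $t\le T$ proves the lemma. ∎

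The last lemma states the classical results used for Theorem 2. For (i), see the treatment of the conductor in Greuel et al. (2007, Chapter I). Part (ii) is Cartan's extension theorem combined with the open mapping theorem for Fréchet spaces (Gunning and Rossi, 1965). Part (iii) is Bremermann's approximation theorem (see Sibony, 1975).

**Lemma 7.**

*(i) For every germ of a reduced analytic curve in $\mathbb C^2$, there is an integer $M$ with the following property. A holomorphic function on the normalization that vanishes to order $M$ on every branch is the pull-back of a holomorphic germ on $\mathbb C^2$. If the curve germ is singular, then every holomorphic germ vanishing on it has zero gradient at the base point.*

*(ii) Let $V$ be a closed analytic curve in an open bidisc, and let $K$ be a compact subset of the bidisc. There is a constant $C$ such that every bounded holomorphic function $f$ on $V$ has a holomorphic extension $F$ to the bidisc with $\sup_K|F|\le C\sup_V|f|$.*

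*(iii) Let $h$ be continuous and subharmonic on a proper open subset $U$ of the Riemann sphere. On each compact subset of $U$, the function $h$ is a uniform limit of finite maxima $\max_kt_k\log|\varphi_k|$, where $t_k>0$ and the $\varphi_k$ are holomorphic on $U$.*
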